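\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diag}{diag}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}
\newcommand{\qed}{\hfill$\square$}

\begin{document}

\title{Minimax estimation and inference for non-sparse models\\ with low-rank cross-covariances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a regression model is not sparse, the discarded predictors bias the coefficients of the selected ones. It has been proposed to correct this bias with the help of a low-rank cross-covariance between the two groups. We determine how much such a rank condition is worth. Consider $n$ observations from a Gaussian linear model with $p$ predictors, a response of bounded variance, and an unknown predictor covariance with eigenvalues bounded away from zero and infinity. No sparsity is assumed. Suppose that the cross-covariance has rank at most $r$ for every split of the predictors, as in an $r$-factor model. For each fixed $r$, we prove that the minimax mean absolute error for one coefficient has exact order
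\[
\min\{1,\ n^{-1/2}\max(1,p/n)^{r}\}.
\]
Thus, for $r\ge1$, uniform root-$n$ estimation is possible if and only if $p=O(n)$, and uniformly consistent estimation is possible if and only if $p=o(n^{1+1/(2r)})$. A closed-form estimator attains the rate, given the eigenvalue and variance bounds and a fixed upper bound on $r$. We also construct a conservative confidence interval that is valid without the rank condition. Its expected length is $O(n^{-1/2})$ when the condition holds and $p=O(n)$.

\medskip
{\it Keywords.} Bias correction, cross-covariance, high-dimensional regression, minimax rate, re-modeling, weak factors.

{\it AMS subject classification}: 62C20, 62J05, 62H25, 62F25.

{\it Running head.} Low-rank cross-covariances.
\end{abstract}

\section*{1. Introduction}

We study the linear model $Y=\beta^\top X+\varepsilon$ with $n$ observations and $p$ predictors, where $p$ may exceed $n$ and every coefficient may be nonzero. Split $X$ into selected predictors $Z$ and discarded predictors $U$, with coefficients $\theta$ and $\gamma$. The regression of $Y$ on $Z$ alone is biased for $\theta$, and the bias passes through the cross-covariance of $U$ and $Z$.

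Lin, Zhu and Gai (2011, 2014) built a correction on this matrix. They add a few discarded predictors to $Z$ as pseudo-variables and form instruments from the $r$ singular directions of the cross-covariance. They suggest assuming that the rank $r$ is low. Their identifiability condition also requires $\|\gamma\|_1\to0$, so that the bias is already small before it is corrected. This leaves the following question.

\begin{itemize}
\item What does low rank achieve by itself? Let the discarded predictors carry a fixed share of the signal, and suppose that the cross-covariance has rank at most $r$ whichever predictors are selected. How large may $p$ be, and how accurately can a selected coefficient be estimated?
\end{itemize}

The condition is imposed on every selection for two reasons. The selected set depends on $\beta$, so an assumption on the design should not single one out. Also, for one fixed selection of at most $r$ predictors the condition is empty.

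We answer the question for Gaussian models with a well-conditioned design, bounded response variance and fixed $r$. For $p\ge n$ the minimax error is of order
\[
\min\Big\{1,\ \frac1{\sqrt n}\Big(\frac pn\Big)^{r}\Big\},
\]
with no logarithmic gap. Each unit of rank costs one factor of $p/n$. Consistency requires $p=o(n^{3/2})$ at rank one, $p=o(n^{5/4})$ at rank two, and $p=o(n^{7/6})$ at rank three. When $p=O(n)$, every fixed rank allows the root-$n$ rate. In that regime the rank condition need not be trusted for inference: we give an interval that covers $\theta$ whether or not the condition holds, and has root-$n$ length when it does.

Most work on a single coefficient uses sparsity of $\beta$ (Zhang and Zhang 2014; Cai and Guo 2017). Bradic, Fan and Zhu (2022) allow a dense $\beta$ and obtain the detection rate $n^{-1/2}+s\log p/n$, where $s$ is the sparsity of one row of the precision matrix. Under our condition that row is typically full, even for $r=1$. Factor-adjusted methods, such as that of Fan, Lou and Yu (2024), use strong factors and a sparse remainder. Here the eigenvalues are bounded, and principal components are then inconsistent unless $p/n\to0$ (Johnstone and Lu 2009).

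The closest work concerns dense models with an arbitrary unknown covariance. Verzelen and Gassiat (2018) and Kong and Valiant (2018) study the explained variance. Chen, Liu and Mukherjee (2024) estimate a coefficient consistently when $p/n$ is bounded. Lu (2026) finds the minimax rate when $p/n$ stays in a compact subset of $(1,\infty)$, and shows that it is polynomially slower than $n^{-1/2}$. Our results show that bounded rank restores the root-$n$ rate in this regime, and they give the exact rate for all larger $p$. We know of no earlier determination of this rate, even for the one-factor model.

Several tools are borrowed. Unbiased estimates of bilinear forms in powers of the covariance, with the variance order of Lemma 2.1, are used by Kong and Valiant (2018); the lowest-order case appears in Lin, Zhu and Gai (2014). Passing from these forms to an inverse is the classical link between Gauss quadrature and Krylov spaces (Golub and Meurant 2010), which also underlies partial least squares (Helland 1990). Moment matching is used in the lower bounds of Verzelen and Gassiat (2018) and Kong and Valiant (2018), and for $r$-point distributions by Wu and Yang (2020).

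Two further arguments are needed. First, the covariances allowed here can have $p$ distinct eigenvalues, so no short Krylov recurrence need hold. Lemma 3.2 produces an approximate one by re-modeling. Second, the lower bound compares two mixtures that can both be far from pure noise. Lemma 4.1 bounds their distance by integrating the score by parts in the hidden variables.

Section 2 reviews the bias and the moments that can be estimated. Section 3 gives the rank condition, the re-modeling step, the estimator and the interval. Section 4 gives the lower bound. All proofs are in the Appendix.

\section*{2. A brief review of the bias and its moments}

It is enough to treat one selected coefficient at a time. Let $p\ge2$, let $Z$ be the first coordinate of $X$, and let $U$ contain the others. We observe $n$ independent copies of $(Y,X)$, where
\[
Y=\beta^\top X+\varepsilon=\theta Z+\gamma^\top U+\varepsilon \tag{2.1}
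\]
and $\varepsilon$ is independent of $X$. Write $\Sigma=\Cov(X)$ and fix $M>1$.

\begin{itemize}
\item[(C0)] The vector $(Y,X)$ is centered Gaussian, $\Var(Y)\le M$, and the eigenvalues of $\Sigma$ lie in $[1/M,M]$.
\end{itemize}

Let $\cP$ be the class of laws satisfying (C0). On this class $|\theta|\le\|\beta\|\le M$. Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and
\[
\tau=n^{-1/2},\qquad \kappa=\max(1,p/n)^{1/2}.
\]
Unless stated otherwise, positive constants $c,C$ depend only on $M$, the rank bound and the confidence level.

The coefficient is
\[
\theta=\frac{\Cov(Z,Y\mid U)}{\Var(Z\mid U)},\qquad \Var(Z\mid U)\ge 1/M. \tag{2.2}
\]
The working model replaces these conditional moments by marginal ones. To correct it we must estimate bilinear forms in the inverse of a large covariance matrix. Forms in its nonnegative powers can be estimated without bias.

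\head{Lemma 2.1.} {\it Let $S_1,\dots,S_m$ be independent sample second-moment matrices, each computed from at least $cn$ independent $N(0,\Gamma)$ vectors. Suppose that the dimension is at most $p+1$ and $\|\Gamma\|\le2M^2$. For fixed vectors $x,y$ and an orthogonal projection $\Pi$, the variable $x^\top S_1\Pi S_2\cdots\Pi S_my$ has mean $x^\top\Gamma\Pi\Gamma\cdots\Pi\Gamma y$. Its variance is at most $C\tau^2\kappa^{2m-2}\|x\|^2\|y\|^2$, where $C$ depends on $c,m,M$.}

\medskip
Each further power multiplies the bound on the standard error by $\kappa$. The issue is therefore how many powers are needed.

\section*{3. Re-modeling and inference}

\head{3.1 Rank condition.} For index sets $I,J\subset\{1,\dots,p\}$, let $\Sigma_{IJ}$ be the corresponding submatrix.

\begin{itemize}
\item[(C1)] $\rank\Sigma_{IJ}\le r$ whenever $I\cap J=\emptyset$.
\end{itemize}

Let $\cP_r$ be the class of laws satisfying (C0) and (C1). It suffices to check (C1) for selections $I$ of $r+1$ predictors. The condition holds whenever $\Sigma$ is a diagonal matrix plus a symmetric matrix of rank $r$, both unknown. It also holds with $r=1$ when the coordinates of $U$ are independent and $Z$ is correlated with all of them.

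The dependence of predictor $j$ on the others is measured by
\[
\rho_j^2=\sum_{k\ne j}\Sigma_{jk}^2 .
\]

\head{Lemma 3.1.} {\it Under (C0) and (C1), $\sum_j\rho_j^2\le4rM^2$. Moreover, there are a set $F$ with $|F|\le C$, numbers $\pi_j\ge0$ with $\sum_j\pi_j\le5r$, and a symmetric matrix $L$ equal to $\Sigma$ off the diagonal, such that

{\rm(i)} $L_{jj}=0$ for $j\in F$, and $L_{jj}^2\le\min(1,2\pi_j)\rho_j^2$ for all $j$;

{\rm(ii)} $\rank L_{IJ}\le r$ whenever $I\cap J\cap F=\emptyset$.}

\medskip
The proof starts by completing the diagonal from a maximal off-diagonal minor. This is an old device in factor analysis (Albert 1944); see also Karam (2022). The objects $F$, $L$ and $\pi_j$ are nonrandom and are used only in the analysis.

\head{3.2 Re-modeling.} We use about $n/4$ discarded predictors as pseudo-variables and condition on them. Fix an upper bound $R\ge1$ for the rank, assume $n\ge8R+16$, and put $h=\lfloor n/4\rfloor$.

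Let $\hat\Sigma'$ and $\hat\Sigma''$ be the sample second-moment matrices of $X$ from the first $h$ and the next $h$ observations. Let $\cF$ be the $\sigma$-field of these $2h$ observations. Estimate $\rho_j^2$ by
\[
\hat s_j=\sum_{k\ne j}\hat\Sigma'_{jk}\hat\Sigma''_{jk}. \tag{3.1}
\]
Let $H$ consist of the $\min(h,p-1)$ indices $j\ge2$ with the largest $\hat s_j$, and let $T=\{2,\dots,p\}\setminus H$. Let $\hat D_j$ be the point of $[1/M,M]$ nearest to $\hat\Sigma'_{jj}$. Put
\[
\hat D=\diag(\hat D_j:j\in T),\qquad \tilde U=\hat D^{-1/2}X_T .
\]
Regard $H$ and $\hat D$ as fixed, and let $\Gamma$ be the conditional covariance of $(Y,Z,\tilde U)$ given $X_H$. Write
\[
a=\Gamma_{\tilde UZ},\qquad b=\Gamma_{\tilde UY},\qquad B=\Gamma_{\tilde U\tilde U}.
\]
Then $\|\Gamma\|\le2M^2$, and the eigenvalues of $B$ lie in $[M^{-2},M^2]$. By (2.2), $\theta=N_Y/N_Z$, where
\[
N_Y=\Gamma_{YZ}-b^\top B^{-1}a,\qquad N_Z=\Gamma_{ZZ}-a^\top B^{-1}a\ge1/M. \tag{3.2}
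\]
If $T$ is empty, all terms involving $a$, $b$ or $B$ are zero.

We can obtain an exact sample from the new model. Use bold letters for the data matrices of the last $n-2h$ observations. Choose, as a function of $\mathbf X_H$, a matrix $O$ with $h$ orthonormal columns and $O^\top\mathbf X_H=0$. This is possible because $n-2h-|H|\ge h$. Given $\cF$, the matrix $(\mathbf Y,\mathbf Z,\tilde{\mathbf U})$ is $\mathbf X_H$ times a fixed matrix, plus an independent matrix with independent $N(0,\Gamma)$ rows. Hence the $h$ rows of
\[
O^\top(\mathbf Y,\mathbf Z,\tilde{\mathbf U}) \tag{3.3}
\]
are, given $\cF$, independent $N(0,\Gamma)$ vectors. This uses only (C0).

For a symmetric matrix $K$ and a vector $x$, define
\[
\delta_k(K,x)=\min\{\|\chi(K)x\|:\ \chi\text{ is a real monic polynomial of degree }k\}.
\]
The next lemma says that $a,Ba,\dots,B^ra$ are nearly linearly dependent.

\head{Lemma 3.2.} {\it Under (C0) and (C1),
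\[
\E\,\delta_r(B,a)^2\le C\tau^2\kappa^4,\qquad \E\,\delta_{r+1}(B,b)^2\le C\tau\kappa^2 .
\]
If $r=0$, then $a=0$.}

\head{3.3 Estimation.} Divide the rows of (3.3) into $2R+4$ groups of size $\lfloor h/(2R+4)\rfloor$, dropping any remainder. Let $\hat a_{(i)}$, $\hat b_{(i)}$ and $\hat B_{(i)}$ be the blocks of the sample second-moment matrix of group $i$. Take $\hat\Gamma_{YZ}$ and $\hat\Gamma_{ZZ}$ from the first group. For $x,y\in\{a,b\}$ and $0\le k\le2R+2$, estimate $m_k(x,y)=x^\top B^ky$ by
\[
\hat m_k(x,y)=\hat x_{(1)}^\top\hat B_{(2)}\cdots\hat B_{(k+1)}\hat y_{(k+2)} .
\]
By Lemma 2.1, for every law in $\cP$,
\[
\E(\hat m_k\mid\cF)=m_k,\qquad \Var(\hat m_k\mid\cF)\le C\tau^2\kappa^{2k+2}. \tag{3.4}
\]
The estimates $\hat\Gamma_{YZ}$ and $\hat\Gamma_{ZZ}$ have mean squared error at most $C\tau^2$.

Formula (3.2) requires $m_{-1}(x,a)=x^\top B^{-1}a$ for $x\in\{a,b\}$. We scale the moments to a common noise level and form an $R\times R$ Hankel matrix:
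\[
u_k=\kappa^{-k-1}\hat m_k(x,a),\qquad u=(u_0,\dots,u_{R-1})^\top,\qquad G=(u_{k+l+1})_{k,l=0}^{R-1}.
\]
Define
\[
\hat m_{-1}(x,a)=u^\top G\,(G^2+n^{-1}\Id)^{-1}u. \tag{3.5}
\]
The estimator $\hat\theta$ is the point of $[-M,M]$ nearest to
\[
\frac{\hat\Gamma_{YZ}-\hat m_{-1}(b,a)}{\max\{\hat\Gamma_{ZZ}-\hat m_{-1}(a,a),\ 1/M\}}. \tag{3.6}
\]

\head{3.4 Algorithm.} The procedure has three steps.

{\bf Step 1.} On the first half of the sample, choose $H$ by (3.1) and compute $\hat D$.

{\bf Step 2.} On the second half, project out the predictors in $H$ as in (3.3).

{\bf Step 3.} Compute the moments $\hat m_k$, and then (3.5) and (3.6).

\noindent For fixed $R$ this takes $O(n^2(n+p))$ arithmetic operations. It estimates neither the rank nor any factor loading.

\head{3.5 Convergence rate.} The same estimator works for all ranks up to $R$.

\head{Theorem 3.3.} {\it Fix $M>1$ and $R\ge1$. For all $n\ge8R+16$, $p\ge2$ and $0\le r\le R$,
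\[
\sup_{\cP_r}\E|\hat\theta-\theta|\le C\min\{1,\ n^{-1/2}\max(1,p/n)^r\}.
\]}

\head{Remark 3.1.} The exponent is the true rank $r$, so overstating it changes only the constant. No lower bound is imposed on the nonzero singular values of the cross-covariances, or on gaps between eigenvalues.

\head{3.6 Confidence intervals.} The remaining bias can be bounded from the data. Let $\phi$ and $\psi$ be real polynomials with
\[
\phi(0)=\psi(0)=1,\qquad \deg\phi\le R,\qquad \deg\psi\le R+1. \tag{3.7}
\]
Then $f(t)=\{1-\phi(t)\psi(t)\}/t$ is a polynomial, and
\[
|x^\top B^{-1}a-x^\top f(B)a|=|x^\top\psi(B)B^{-1}\phi(B)a|\le M^2\|\phi(B)a\|\,\|\psi(B)x\|. \tag{3.8}
\]
The squares of the last two norms are linear combinations of the moments $m_k$.

For a polynomial $q(t)=\sum_kq_kt^k$ of degree at most $2R+2$, put
\[
\hat m[q](x,y)=\sum_kq_k\hat m_k(x,y),\qquad |q|_\kappa=\sum_k|q_k|\kappa^{k+1}.
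\]
Let $\zeta$ be the largest of the finitely many standardized errors
\[
\frac{|\hat m_k(x,y)-m_k(x,y)|}{\tau\kappa^{k+1}},\qquad \frac{|\hat\Gamma_{YZ}-\Gamma_{YZ}|}{\tau},\qquad \frac{|\hat\Gamma_{ZZ}-\Gamma_{ZZ}|}{\tau}.
\]
By (3.4), $\E\zeta^2\le C_0$ on $\cP$, with a constant $C_0$ computable from $M$ and $R$. For $0<\alpha<1$, set $c_\alpha=(C_0/\alpha)^{1/2}$ and
\begin{align*}
V_x(\psi)&=\max\{0,\ \hat m[\psi^2](x,x)+c_\alpha\tau|\psi^2|_\kappa\},\\
\Delta_x(\phi,\psi)&=c_\alpha\tau(1+|f|_\kappa)+M^2\{V_a(\phi)V_x(\psi)\}^{1/2}.
\end{align*}
Let $\mathcal I_Y$ be the intersection, over all pairs (3.7), of the closed intervals
\[
\hat\Gamma_{YZ}-\hat m[f](b,a)\ \pm\ \Delta_b(\phi,\psi).
\]
By continuity, pairs with rational coefficients give the same intersection. Define $\mathcal I_Z$ in the same way, with $\hat\Gamma_{ZZ}$ and $a$ in place of $\hat\Gamma_{YZ}$ and $b$. The interval for $\theta$, which may be empty, is
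\[
\mathcal I=\{y/z:\ y\in\mathcal I_Y,\ z\in\mathcal I_Z,\ z\ge1/M\}\cap[-M,M].
\]

\head{Theorem 3.4.} {\it Fix $M>1$, $R\ge1$ and $0<\alpha<1$. Let $n\ge8R+16$ and $p\ge2$. Under (C0) alone, $P(\theta\in\mathcal I)\ge1-\alpha$. If (C1) also holds with $r\le R$, then the length of $\mathcal I$ satisfies
\[
\E|\mathcal I|\le Cn^{-1/2}\max(1,p/n)^{r+1}.
\]}

\head{Remark 3.2.} When $p=O(n)$ the length has the parametric order. A failure of (C1) can lengthen the interval but cannot invalidate it. When $p/n\to\infty$ the bound exceeds the estimation rate by a factor $p/n$. We do not determine whether that factor is necessary.

\section*{4. Lower bound in the case of large $p$}

Let $r\ge1$ and $d=p-1$. Take vectors $v,g_1,\dots,g_r\in\mathbb R^n$ and $\ell_1,\dots,\ell_r\in\mathbb R^d$, and an $n\times d$ matrix $E$, with all entries independent standard normal. For positive parameters $\omega_s$ and $\lambda_s$, set
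\[
f_s=\sqrt{\omega_s}\,v+\sqrt{\lambda_s}\,g_s,\qquad \mathbf U=d^{-1/2}\sum_{s=1}^rf_s\ell_s^\top+E. \tag{4.1}
\]
This is an $r$-factor model with random loadings, whose factors are correlated with an observed variable $v$. Put
\[
\mu_k=\sum_{s=1}^r\omega_s\lambda_s^k .
\]
There are $2r$ parameters, so one degree of freedom remains after $\mu_0,\dots,\mu_{2r-2}$ are fixed. The data carry little information about it.

\head{Lemma 4.1.} {\it Let $(\omega(t),\lambda(t))$, $0\le t\le t_0$, be a continuously differentiable curve of positive parameters along which $\mu_0,\dots,\mu_{2r-2}$ are constant. Let $Q_t$ be the law of $(v,\mathbf U)$. For $d\ge n$, the total variation distance satisfies
\[
\mathrm{TV}(Q_0,Q_t)\le Ct\{1+\sqrt n\,(n/d)^r\},
\]
where $C$ depends only on $r$ and the curve.}

\medskip
Gaussian integration by parts and sums over walks are familiar in spiked matrix models (Lelarge and Miolane 2019; Ding, Hopkins and Steurer 2020). Here we combine them to replace the score by a much smaller variable that has the same conditional mean given the data.

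\head{Theorem 4.2.} {\it Fix $M>1$ and $r\ge0$. There are $c>0$ and $n_0$ such that, for all $n\ge n_0$, all $p\ge2$ and every estimator $\tilde\theta$,
\[
\sup_{\cP_r}\E|\tilde\theta-\theta|\ge c\min\{1,\ n^{-1/2}\max(1,p/n)^r\}.
\]
The bound still holds if $\Sigma$ is restricted to be a positive diagonal matrix plus a positive semidefinite matrix of rank at most $r$.}

\medskip
Theorems 3.3 and 4.2 together answer the question of Section 1.

\head{Corollary 4.3.} {\it For fixed $M>1$ and $r\ge0$, as $n\to\infty$ and uniformly in $p\ge2$,
\[
\inf_{\tilde\theta}\sup_{\cP_r}\E|\tilde\theta-\theta|\asymp\min\{1,\ n^{-1/2}\max(1,p/n)^r\}.
\]
For $r\ge1$, this risk is $O(n^{-1/2})$ if and only if $p=O(n)$. It tends to zero if and only if $p=o(n^{1+1/(2r)})$.}

\head{Remark 4.1.} In the models built from (4.1), $\theta$ is of order one and $\gamma$ is a bounded linear combination of the vectors $\ell_s/\sqrt d$. Thus one coefficient is large and the others are uniformly $O_P(\sqrt{\log p/p})$. Individually small coefficients and low rank therefore do not suffice in very high dimension. These models violate the $\ell_1$ condition of Lin, Zhu and Gai (2011), so Theorem 4.2 shows that this condition cannot simply be dropped.

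\head{Remark 4.2.} Our results concern Gaussian models, bounded eigenvalues and fixed rank. We do not track how the constants depend on the rank, and we do not claim asymptotic normality. The interval rests on Chebyshev's inequality and is conservative. No simulation study is reported.

\section*{Appendix: Proofs}

\head{Proof of Lemma 2.1.} The mean follows from independence. For one matrix $S$ based on $N\ge cn$ observations,
\[
\Var(x^\top Sy)=\frac{(x^\top\Gamma x)(y^\top\Gamma y)+(x^\top\Gamma y)^2}{N}\le C\tau^2\|x\|^2\|y\|^2 .
\]
This is the case $m=1$. Summing over $x$ in an orthonormal basis gives $\E\|Sy\|^2\le C\kappa^2\|y\|^2$. Hence $y'=\Pi S_2\cdots\Pi S_my$ satisfies $\E\|y'\|^2\le C\kappa^{2m-2}\|y\|^2$. Conditioning on $y'$ gives
\[
\Var(x^\top S_1y')\le C\tau^2\|x\|^2\,\E\|y'\|^2+\Var(x^\top\Gamma y').
\]
Induction on $m$, with $\Pi\Gamma x$ in place of $x$, bounds the last term. \qed

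\head{Proof of Lemma 3.1.} Every $I$ satisfies $\|\Sigma_{I,I^c}\|_F^2\le rM^2$. The average of the left side over all subsets $I$ is $\frac14\sum_j\rho_j^2$. This proves the first claim.

If $\Sigma$ is diagonal, take $L=0$, $F=\emptyset$ and $\pi_j=0$. Otherwise let $\Sigma_{I_0J_0}$ be a nonsingular submatrix of largest order with $I_0\cap J_0=\emptyset$. Its order is at most $r$. For distinct $i,j\notin I_0\cup J_0$, bordering it by row $i$ and column $j$ gives a singular matrix. Therefore
\[
\Sigma_{ij}=\Sigma_{iJ_0}\Sigma_{I_0J_0}^{-1}\Sigma_{I_0j}.
\]
Replace the diagonal entries of $\Sigma$ outside $I_0\cup J_0$ by the same formula with $i=j$, and call the result $\tilde L$. It is symmetric. After at most $2r$ rows and $2r$ columns are deleted it has rank at most $r$, so $\rank\tilde L\le5r$.

Let $\mathcal V$ be the column space of $\tilde L$, let $\Pi$ be the orthogonal projection onto $\mathcal V$, and put $\pi_j=\Pi_{jj}$. Then $\sum_j\pi_j\le5r$. Let $F_0$ be the union of the supports of all vectors in $\mathcal V$ with at most $r+1$ nonzero entries. The span of these vectors has a basis consisting of at most $5r$ of them, so $|F_0|\le5r(r+1)$. Put $F=F_0\cup\{j:\pi_j>1/2\}$, so that $|F|\le|F_0|+10r$. Obtain $L$ from $\tilde L$ by setting the diagonal entries in $F$ to zero.

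Since $\tilde L=\Pi\tilde L$, the Cauchy--Schwarz inequality gives $\tilde L_{jj}^2\le\pi_j(\tilde L_{jj}^2+\rho_j^2)$. For $j\notin F$ this yields $\tilde L_{jj}^2\le2\pi_j\rho_j^2\le\rho_j^2$, which proves (i).

For (ii) we may assume $|J|=r+1$. Note that $L_{IJ}=\tilde L_{IJ}$. Let $i\in I\cap J$, so that $i\notin F_0$. Any vector in $\mathcal V$ that vanishes outside $J$ then vanishes at $i$. Hence, on $\mathcal V$, coordinate $i$ is a linear combination of the coordinates outside $J$. It follows that every row of $\tilde L_{IJ}$ lies in the row space of $\tilde L_{J^c,J}=\Sigma_{J^c,J}$. That space has dimension at most $r$. \qed

\medskip
Two auxiliary lemmas are needed for Lemma 3.2.

\head{Lemma A.1.} {\it Under (C0) and (C1), $\E[\rho_j^4\,1\{j\in T\}]\le C\tau^2\kappa^4$ for every $j$.}

\head{Proof.} Put $\eta_j=\hat s_j-\rho_j^2$. Lemma 2.1, with $m=2$ and the projection that removes coordinate $j$, gives $\E\eta_j^2\le C\tau^2\kappa^2$. If $j\in T$, then $|H|=h$ and $\hat s_j\le h^{-1}\sum_{k\in H}\hat s_k$. By Lemma 3.1 and the Cauchy--Schwarz inequality,
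\[
\rho_j^2\,1\{j\in T\}\le|\eta_j|+\frac{4rM^2}{h}+\Big(\frac1h\sum_{k=2}^p\eta_k^2\Big)^{1/2}.
\]
Square, take expectations and use $p/h\le C\kappa^2$. \qed

\medskip
For a matrix $A$, let $\vol(A)$ be the product of its $r+1$ largest singular values, taken as zero if $\rank A\le r$. By the Cauchy--Binet formula,
\[
\vol(A)^2\le\sum_{|I|=|J|=r+1}(\det A_{IJ})^2\le\|A\|_F^{2r+2}. \tag{A.1}
\]

\head{Lemma A.2.} {\it Let $K$ be symmetric. For every $k$, the minimum defining $\delta_k(K,x)$ is attained by a polynomial with all its roots in $[\lambda_{\min}(K),\lambda_{\max}(K)]$. Moreover, $\delta_r(K,x)\le\vol([x,K])$.}

\head{Proof.} Suppose that $x,Kx,\dots,K^kx$ are linearly dependent. Then the minimal polynomial of $x$ has degree at most $k$, and its roots are eigenvalues of $K$. Multiplying it by a power of $t-\lambda_{\min}(K)$ gives a minimizer, with $\delta_k=0$. Otherwise the minimizer is the monic orthogonal polynomial $\chi_k$ of the spectral measure of $K$ at $x$. Its roots lie in the convex hull of the support of that measure (Szeg\H{o} 1975, Section 3.3).

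For the second claim we may assume $\delta_r>0$. The vectors $q_k=\chi_k(K)x/\delta_k$, $0\le k\le r$, are then orthonormal. The matrix
\[
[q_0,\dots,q_r]^\top[x,Kq_0,\dots,Kq_{r-1}]
\]
is upper triangular with diagonal $\delta_0,\delta_1/\delta_0,\dots,\delta_r/\delta_{r-1}$. Its determinant is $\delta_r$. It also has the form $O_1^\top[x,K]O_2$, where $O_1$ and $O_2$ have orthonormal columns. Its determinant is therefore at most $\vol([x,K])$. \qed

\head{Proof of Lemma 3.2.} If $r=0$, then $\Sigma$ is diagonal and $a=0$. Now let $r\ge0$ be arbitrary. We may assume $T\ne\emptyset$.

{\it Step 1: conditioning preserves the structure.} Put $T_1=\{1\}\cup T$ and $D=\Sigma-L$, which is diagonal. Then
\[
\Cov(X_{T_1}\mid X_H)=D_{T_1T_1}+L',\qquad L'=L_{T_1T_1}-L_{T_1H}\Sigma_{HH}^{-1}L_{HT_1}.
\]
By Lemma 3.1(i), row $j$ of $L'$ has norm at most $C\rho_j$, and $|L'_{jj}|\le M\rho_j^2$ for $j\in F$. For $I,J\subset T_1$, the rows of $L'_{IJ}$ are linear combinations of the rows of $L_{I\cup H,J}$. Since $H\cap J=\emptyset$, property (ii) holds for $L'$ too.

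Write
\[
B=\Id+K+\Xi,\qquad K=\hat D^{-1/2}L'_{TT}\hat D^{-1/2},
\]
where $\Xi$ is diagonal with $\Xi_{jj}=(\Sigma_{jj}-\hat D_j-L_{jj})/\hat D_j$. Lemma 3.1(i) and the moments of a chi-squared variable give
\[
\Xi_{jj}^2\le C(\hat D_j-\Sigma_{jj})^2+C\pi_j\rho_j^2,\qquad \E(\hat D_j-\Sigma_{jj})^4\le C\tau^4. \tag{A.2}
\]

{\it Step 2: the minors are small.} The matrix $A=[a,K]$ is $L'_{TT_1}$ with its rows and columns multiplied by bounded factors. For $j\in T$, its row $j$ and column $j$ have norm at most $C\rho_j$. In particular $\|A\|_F\le C$. A minor of order $r+1$ vanishes unless it uses both row $j$ and column $j$ for some $j\in F\cap T$.

Fix such a $j$. If $\rho_j=0$, these minors vanish as well. Otherwise divide row $j$ and column $j$ of $A$ by $\rho_j$. The new matrix has bounded Frobenius norm, because $|A_{jj}|\le C\rho_j^2$. Each minor in question is $\rho_j^2$ times the corresponding minor of the new matrix. The two inequalities in (A.1) now give
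\[
\vol(A)^2\le C\sum_{j\in F\cap T}\rho_j^4. \tag{A.3}
\]

{\it Step 3: the bound for $a$.} By Lemma A.2 there is a monic $\chi$ of degree $r$, with bounded coefficients, such that $\|\chi(K)a\|\le\vol(A)$. We have $\|K+\Xi\|\le M^2$ and
\[
(K+\Xi)^k-K^k=\sum_{i=0}^{k-1}(K+\Xi)^{k-1-i}\,\Xi\,K^i. \tag{A.4}
\]
The row bounds on $A$ give $|(K^ia)_j|\le C\rho_j$ for $0\le i\le r$. Use the monic polynomial $\chi(t-1)$ in the definition of $\delta_r(B,a)$. By (A.2)--(A.4),
\begin{align*}
\delta_r(B,a)^2&\le C\vol(A)^2+C\sum_{j\in T}\rho_j^2\,\Xi_{jj}^2\\
&\le C\sum_{j\in T}\big(1\{j\in F\}+\pi_j\big)\rho_j^4+C\sum_j\rho_j^2(\hat D_j-\Sigma_{jj})^2 .
\end{align*}
The weights $1\{j\in F\}+\pi_j$ are nonrandom and have a bounded sum. By Lemma A.1 the first term has mean at most $C\tau^2\kappa^4$. The second has mean at most $C\tau^2$.

{\it Step 4: the bound for $b$.} Since $[Kb,K]=K[b,\Id]$ and $K$ is a submatrix of $A$,
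\[
\vol([Kb,K])\le C\vol(K)\le C\vol(A).
\]
Apply Lemma A.2 to the vector $Kb$ and multiply the resulting polynomial by $t$. This gives a monic $\chi$ of degree $r+1$, with bounded coefficients, such that $\|\chi(K)b\|\le C\vol(A)$. By (A.2)--(A.4) and $\rho_j\le M$,
\begin{align*}
\delta_{r+1}(B,b)^2&\le C\vol(A)^2+C\|\Xi\|^2\\
&\le C\sum_{j\in T}\big(1\{j\in F\}+\pi_j\big)\rho_j^2+C\Big\{\sum_j(\hat D_j-\Sigma_{jj})^4\Big\}^{1/2}.
\end{align*}
By Lemma A.1 and Jensen's inequality, the mean is at most $C\tau\kappa^2+C\sqrt p\,\tau^2\le C\tau\kappa^2$. \qed

\head{Proof of Theorem 3.3.} Condition on $\cF$, fix $x\in\{a,b\}$, and write $m_k=m_k(x,a)$ and $\delta=\delta_r(B,a)$. Take the minimizer $\chi$ for $\delta$ from Lemma A.2. Its roots lie in $[M^{-2},M^2]$, so
\[
\phi(t):=\frac{\chi(t)}{\chi(0)}=1-\sum_{l=0}^{r-1}c_lt^{l+1},\qquad |c_l|\le C,\qquad \|\phi(B)a\|\le C\delta. \tag{A.5}
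\]
Consequently, for $-1\le k\le R-1$,
\[
\Big|m_k-\sum_{l=0}^{r-1}c_lm_{k+l+1}\Big|=|x^\top B^k\phi(B)a|\le C\delta. \tag{A.6}
\]
Define $z\in\mathbb R^R$ by $z_l=\kappa^{l+1}c_l$ for $0\le l<r$, and $z_l=0$ otherwise. Then $\|z\|\le C\kappa^r$. Put $e=u-Gz$. By (3.4), each $u_k$ has conditional variance at most $C\tau^2$. The conditional mean of $e_k$ is $\kappa^{-k-1}x^\top B^k\phi(B)a$, and that of $z^\top u$ is $\sum_lc_lm_l$. Thus (A.6) gives
\[
\E(\|e\|^2\mid\cF)\le C\tau^2\kappa^{2r}+\frac{C\delta^2}{\kappa^2},\qquad
\E(|z^\top u-m_{-1}|\mid\cF)\le C\tau\kappa^r+C\delta. \tag{A.7}
\]

Let $\varphi(t)=t/(t^2+\tau^2)$, so that $\hat m_{-1}=u^\top\varphi(G)u$. Substituting $u=Gz+e$,
\[
\hat m_{-1}-z^\top u=z^\top\{G^2\varphi(G)-G\}z+z^\top\{2G\varphi(G)-\Id\}e+e^\top\varphi(G)e .
\]
For real $t$ we have $|t^2\varphi(t)-t|\le\tau/2$, $|2t\varphi(t)-1|\le1$ and $|\varphi(t)|\le1/(2\tau)$. As $G$ is symmetric,
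\[
|\hat m_{-1}-z^\top u|\le\tau\|z\|^2+\|e\|^2/\tau .
\]
Together with (A.7), this yields
\[
\E|\hat m_{-1}-m_{-1}|\le C\Big(\tau\kappa^{2r}+\E\delta+\frac{\E\delta^2}{\tau\kappa^2}\Big)\le C\tau\kappa^{2r}.
\]
The last step uses Lemma 3.2: the terms involving $\delta$ vanish when $r=0$, and are at most $C\tau\kappa^2$ when $r\ge1$.

Let $\hat N_Y$ and $\hat N_Z$ be the numerator and denominator of (3.6). Since $N_Z\ge1/M$, both have mean absolute error at most $C\tau\kappa^{2r}$. Finally,
\[
|\hat\theta-\theta|\le\min\{2M,\ M|\hat N_Y-N_Y|+M^2|\hat N_Z-N_Z|\},
\]
which completes the proof. \qed

\head{Proof of Theorem 3.4.} The event $\zeta\le c_\alpha$ has probability at least $1-\alpha$. On it,
\[
|\hat m[q](x,y)-x^\top q(B)y|\le c_\alpha\tau|q|_\kappa
\]
for all polynomials $q$ of degree at most $2R+2$ simultaneously. In particular $\|\psi(B)x\|^2\le V_x(\psi)$ and $\|\phi(B)a\|^2\le V_a(\phi)$. By (3.8), $N_Y\in\mathcal I_Y$ and $N_Z\in\mathcal I_Z$. Hence $\theta\in\mathcal I$.

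For two points $y/z$ and $y'/z'$ of $\mathcal I$, write their difference as $\{y-y'-(y'/z')(z-z')\}/z$. This shows that $|\mathcal I|\le M|\mathcal I_Y|+M^2|\mathcal I_Z|$.

Now assume (C1). Take $\phi$ from (A.5), and obtain $\psi$ in the same way from the minimizer for $\delta_{r+1}(B,b)$. Both have bounded coefficients, so
\begin{align*}
V_a(\phi)&\le C\delta_r(B,a)^2+C(\zeta+c_\alpha)\tau\kappa^{2r+1},\\
V_b(\psi)&\le C\delta_{r+1}(B,b)^2+C(\zeta+c_\alpha)\tau\kappa^{2r+3}.
\end{align*}
Since $\delta_r(B,a)\le C$, Lemma 3.2 gives $\E\delta_r(B,a)^2\le C\,\E\delta_r(B,a)\le C\tau\kappa^2$, and this term vanishes if $r=0$. Therefore
\[
\E V_a(\phi)\le C\tau\kappa^{2r+1},\qquad \E V_b(\psi)\le C\tau\kappa^{2r+3}.
\]
For the pairs $(\phi,\psi)$ and $(\phi,\phi)$, the polynomial $f$ has degree at most $2r$, so $|f|_\kappa\le C\kappa^{2r+1}$. By the Cauchy--Schwarz inequality,
\[
\E|\mathcal I_Y|+\E|\mathcal I_Z|\le2\E\Delta_b(\phi,\psi)+2\E\Delta_a(\phi,\phi)\le C\tau\kappa^{2r+2},
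\]
which is the stated bound. \qed

\head{Proof of Lemma 4.1.} {\it Step 1: the score.} The joint density of $(v,g,\ell,\mathbf U)$ is the standard normal density of $(v,g,\ell,E)$, evaluated at $E=\mathbf U-d^{-1/2}\sum_sf_s\ell_s^\top$. Its logarithmic derivative in $t$ is
\[
\mathcal S=d^{-1/2}\sum_s\dot f_s^\top E\ell_s,
\]
where a dot denotes $d/dt$ at fixed $v$ and $g$. For an event $\mathcal A$ determined by $(v,\mathbf U)$, Fubini's theorem gives
\[
Q_t(\mathcal A)-Q_0(\mathcal A)=\int_0^t\E_{t'}(1_{\mathcal A}\,\mathcal S)\,dt' .
\]
Fix a point of the curve. Write $\Phi\equiv\Phi'$ if $\E(\Phi-\Phi'\mid v,\mathbf U)=0$. Write $\Phi\approx\Phi'$ if this conditional mean has $L^2$ norm at most $C\{1+\sqrt n(n/d)^r\}$, uniformly along the curve. It suffices to prove $\mathcal S\approx0$.

{\it Step 2: Wick products.} For a monomial $q=\prod E_{ij}^{k_{ij}}$, put ${:}q{:}=\prod\mathrm{He}_{k_{ij}}(E_{ij})$, where $\mathrm{He}_k$ is the monic Hermite polynomial for the standard normal law. Extend this linearly, and entrywise to matrices. Let $\partial^*_{ij}=E_{ij}-\partial/\partial E_{ij}$. The recurrence and orthogonality of Hermite polynomials give two standard facts (Janson 1997, Chapter 3):
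\[
\partial^*_{ij}\,{:}q{:}={:}E_{ij}q{:},\qquad
\E\Big(\sum c_{e_1\dots e_k}\,{:}E_{e_1}\cdots E_{e_k}{:}\Big)^2\le k!\sum c_{e_1\dots e_k}^2. \tag{A.8}
\]
Here the sums run over sequences of $k$ index pairs. Define
\[
W_{2m}=d^{-m}\,{:}(EE^\top)^m{:},\qquad W_{2m+1}=d^{-m-1/2}\,{:}(EE^\top)^mE{:}.
\]
The matrix $W_{2m}$ is symmetric, and the first part of (A.8) gives
\[
\begin{aligned}
d^{-1/2}\sum_i\partial^*_{ij}(W_{2m})_{i'i}&=(W_{2m+1})_{i'j},\\
d^{-1/2}\sum_j\partial^*_{ij}(W_{2m+1})_{i'j}&=(W_{2m+2})_{i'i}.
\end{aligned} \tag{A.9}
\]
Let $x$ and $y$ be linear combinations of $v,g_1,\dots,g_r$ with bounded coefficients. For $1\le m\le2r$, put
\[
[x,y]_m=x^\top W_{2m}y=d^{-m}\sum x_{i_0}y_{i_m}\,{:}E_{i_0j_1}E_{i_1j_1}\cdots E_{i_{m-1}j_m}E_{i_mj_m}{:}.
\]
Distinct index tuples give distinct sequences of pairs, and $x,y$ are independent of $E$. The second part of (A.8) therefore gives
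\[
\begin{aligned}
\E[x,y]_m^2&\le(2m)!\,d^{-m}n^{m-1}\,\E(\|x\|^2\|y\|^2)\le Cn(n/d)^m,\\
\E(\tr W_{2m})^2&\le(2m)!\,(n/d)^m\le C.
\end{aligned}
\]
In particular,
\[
[x,y]_{2r}\approx0,\qquad \tr W_{2m}\approx0\quad(1\le m\le2r). \tag{A.10}
\]

{\it Step 3: integration by parts.} Let $\Phi$ be a polynomial in $(v,g,\ell,E)$. Multiply it by the joint density and differentiate in $\ell_{sj}$ or $g_{si}$, holding $(v,\mathbf U)$ fixed. The derivative integrates to zero over the hidden variables. At fixed $\mathbf U$ we have $\partial E_{ij}/\partial\ell_{sj}=-f_{si}/\sqrt d$ and $\partial E_{ij}/\partial g_{si}=-\sqrt{\lambda_s/d}\,\ell_{sj}$. Hence
\begin{align*}
\ell_{sj}\Phi&\equiv\frac{\partial\Phi}{\partial\ell_{sj}}+d^{-1/2}\sum_if_{si}\,\partial^*_{ij}\Phi,\\
g_{si}\Phi&\equiv\frac{\partial\Phi}{\partial g_{si}}+\sqrt{\lambda_s}\,d^{-1/2}\sum_j\ell_{sj}\,\partial^*_{ij}\Phi,
\end{align*}
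where the first term on each right side is taken at fixed $E$.

Apply the first identity to $\Phi=(x^\top W_{2m+1})_j$ and sum over $j$. Apply the second to $\Phi=(x^\top W_{2m})_i$ and sum over $i$. By (A.9),
\[
x^\top W_{2m+1}\ell_s\equiv[x,f_s]_{m+1},\qquad
[x,g_s]_m\equiv c_x\tr W_{2m}+\sqrt{\lambda_s}\,x^\top W_{2m+1}\ell_s, \tag{A.11}
\]
where $c_x$ is the coefficient of $g_s$ in $x$. The first relation, with $m=0$, gives
\[
\mathcal S\equiv\sum_s[\dot f_s,f_s]_1 .
\]

{\it Step 4: reduction to moments.} Fix $s$, drop it from the notation, and put $w=\sqrt\omega$ and $\vartheta=\sqrt\lambda$. By (A.10) and (A.11), for $1\le m\le2r-1$,
\[
[x,g]_m\approx w\vartheta[x,v]_{m+1}+\lambda[x,g]_{m+1}.
\]
Iterating until the index reaches $2r$, and using (A.10), we get
\[
[x,g]_m\approx w\vartheta\sum_{k=m+1}^{2r-1}\lambda^{k-m-1}[x,v]_k .
\]
Use this once for $[v,g]_1$, and twice, with symmetry, for $[g,g]_1$:
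\[
[v,g]_1\approx w\vartheta\sum_{k=1}^{2r-2}\lambda^{k-1}[v,v]_{k+1},\qquad
[g,g]_1\approx w^2\sum_{k=1}^{2r-2}(k-1)\lambda^{k-1}[v,v]_{k+1}.
\]
Substitute these into
\[
[\dot f,f]_1=w\dot w[v,v]_1+(\dot w\vartheta+w\dot\vartheta)[v,g]_1+\vartheta\dot\vartheta[g,g]_1 .
\]
The coefficient of $[v,v]_{k+1}$ is
\[
w\dot w\lambda^k+kw^2\vartheta\dot\vartheta\lambda^{k-1}=\tfrac12\,\frac{d}{dt}(\omega\lambda^k).
\]
Summing over $s$ gives
\[
\mathcal S\approx\frac12\sum_{k=0}^{2r-2}\dot\mu_k\,[v,v]_{k+1}=0,
\]
as required. \qed

\head{Proof of Theorem 4.2.} {\it Step 1: the parametric bound.} Take $\Sigma=\Id$, $\gamma=0$, $\Var(\varepsilon)=1/2$ and $\theta\in\{0,\tau/2\}$. Both laws belong to $\cP_0$, and the Kullback--Leibler divergence between the samples is $1/4$. The two-point bound gives risk at least $c\tau$. This proves the theorem if $r=0$, or if $d=p-1<C_1n$ for a constant $C_1\ge1$ to be chosen. Assume from now on that $r\ge1$ and $d\ge C_1n$.

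{\it Step 2: the curve.} Start from small positive $\omega_s$ and small, distinct, positive $\lambda_s$. For any parameter curve and any fixed smooth function $q$,
\[
\frac d{dt}\sum_s\omega_sq(\lambda_s)=\sum_s\{\dot\omega_sq(\lambda_s)+\omega_s\dot\lambda_sq'(\lambda_s)\}. \tag{A.12}
\]
A polynomial of degree at most $2r-1$ can have arbitrary values and first derivatives at the $\lambda_s$. So the map $(\omega,\lambda)\mapsto(\mu_0,\dots,\mu_{2r-1})$ has a nonsingular Jacobian. The inverse function theorem gives a smooth curve on a short interval $[0,t_0]$ along which $\mu_0,\dots,\mu_{2r-2}$ are constant and $\dot\mu_{2r-1}=1$.

Put $J^\circ(t)=\sum_s\omega_s/(1+\lambda_s)$. At a given point of the curve, the polynomial
\[
q(x)=\frac1{1+x}\Big\{1-\prod_s\frac{(x-\lambda_s)^2}{(1+\lambda_s)^2}\Big\}
\]
has degree $2r-1$. It agrees with $1/(1+x)$ in value and derivative at each $\lambda_s$. By (A.12), $\dot J^\circ$ equals the leading coefficient of $q$, which is $-\prod_s(1+\lambda_s)^{-2}$. Hence $\theta^\circ(t)=\sqrt2/\{2+J^\circ(t)\}$ satisfies
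\[
\theta^\circ(t)-\theta^\circ(0)\ge c_1t\qquad(0\le t\le t_0) \tag{A.13}
\]
for some $c_1>0$.

{\it Step 3: the regression models.} Let $v'$ be an independent copy of $v$. Take $\mathbf Y=v$, $\mathbf Z=(v+v')/\sqrt2$ and $\mathbf U$ as in (4.1). Given $\Lambda=d^{-1/2}[\ell_1,\dots,\ell_r]$, the $n$ rows are independent copies of a centered Gaussian vector. Write $\mathbf w=(\sqrt{\omega_s})_{s\le r}$ and $D_\lambda=\diag(\lambda_s)$. Then $\Var(Y)=\Var(Z)=1$ and
\[
\Cov(U,Z)=\Lambda\mathbf w/\sqrt2,\qquad \Cov(U)=\Id+\Lambda(\mathbf w\mathbf w^\top+D_\lambda)\Lambda^\top .
\]
The coordinates of $X$ are independent and nondegenerate given the $r$ factors. So $\Sigma$ is a positive diagonal matrix plus a positive semidefinite matrix of rank at most $r$, and (C1) holds.

We have $\E\|\Lambda^\top\Lambda-\Id\|_F^2=r(r+1)/d$. Thus the event
\[
\mathcal E=\{\|\Lambda^\top\Lambda-\Id\|_F^2\le100\,r(r+1)/d\}
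\]
has probability at least $0.99$. For $n\ge n_0$ it implies $\|\Lambda^\top\Lambda-\Id\|\le1/2$. Choose the starting parameters and $t_0$ small enough, depending only on $M$ and $r$, that $\|\Sigma-\Id\|\le1-1/M$ on $\mathcal E$. The law then belongs to $\cP_r$ on $\mathcal E$.

Given $Y$, the vector $U$ is $N(\Lambda\mathbf wY,\ \Id+\Lambda D_\lambda\Lambda^\top)$. Hence $\Var(Y\mid U)=1/(1+J)$, where
\[
J=\mathbf w^\top\Lambda^\top(\Id+\Lambda D_\lambda\Lambda^\top)^{-1}\Lambda\mathbf w
=\mathbf w^\top\{(\Lambda^\top\Lambda)^{-1}+D_\lambda\}^{-1}\mathbf w .
\]
By (2.2),
\[
\theta=\frac{\sqrt2\,\Var(Y\mid U)}{1+\Var(Y\mid U)}=\frac{\sqrt2}{2+J}.
\]
It follows that $|\theta-\theta^\circ(t)|\le Cd^{-1/2}$ on $\mathcal E$, uniformly in $t$.

{\it Step 4: testing.} Put $t_*=c_2\min\{1,\tau(d/n)^r\}$, with $c_2\le t_0$ so small that Lemma 4.1 gives $\mathrm{TV}(Q_0,Q_{t_*})\le1/2$. The same bound holds for the laws of $(\mathbf Y,\mathbf Z,\mathbf U)$, because $v'$ is independent of $(v,\mathbf U)$ and its law does not depend on $t$. Since $t_*\ge c_2\tau$ and $d^{-1/2}\le C_1^{-1/2}\tau$, we can choose $C_1$ so that $|\theta-\theta^\circ(t)|\le c_1t_*/4$ on $\mathcal E$.

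Let $\mathcal A=\{|\tilde\theta-\theta^\circ(0)|\ge c_1t_*/2\}$. Either $\mathcal A$ has probability at least $1/4$ at $t=0$, or its complement has probability at least $1/4$ at $t=t_*$. In either case, by (A.13), with probability at least $0.24$ the event $\mathcal E$ holds and $|\tilde\theta-\theta|\ge c_1t_*/4$. Hence some $\Lambda\in\mathcal E$ gives a law in $\cP_r$ with
\[
\E|\tilde\theta-\theta|\ge0.06\,c_1t_* .
\]
As $d\ge p/2$, the theorem follows. \qed

\section*{References}

\begin{description}

\item Albert, A. A. (1944). The matrices of factor analysis. {\it Proc. Natl. Acad. Sci. USA}, {\bf 30}, 90--95.

\item Bradic, J., Fan, J. and Zhu, Y. (2022). Testability of high-dimensional linear models with nonsparse structures. {\it Ann. Statist.}, {\bf 50}, 615--639.

\item Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. {\it Ann. Statist.}, {\bf 45}, 615--646.

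\item Chen, X., Liu, L. and Mukherjee, R. (2024). Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. arXiv:2408.06103.

\item Ding, J., Hopkins, S. B. and Steurer, D. (2020). Estimating rank-one spikes from heavy-tailed noise via self-avoiding walks. {\it Adv. Neural Inf. Process. Syst.}, {\bf 33}.

\item Fan, J., Lou, Z. and Yu, M. (2024). Are latent factor regression and sparse regression adequate? {\it J. Amer. Statist. Assoc.}, {\bf 119}, 1076--1088.

\item Golub, G. H. and Meurant, G. (2010). {\it Matrices, Moments and Quadrature with Applications.} Princeton University Press.

\item Helland, I. S. (1990). Partial least squares regression and statistical models. {\it Scand. J. Statist.}, {\bf 17}, 97--114.

\item Janson, S. (1997). {\it Gaussian Hilbert Spaces.} Cambridge University Press.

\item Johnstone, I. M. and Lu, A. Y. (2009). On consistency and sparsity for principal components analysis in high dimensions. {\it J. Amer. Statist. Assoc.}, {\bf 104}, 682--693.

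\item Karam, T. (2022). High-rank subtensors of high-rank tensors. arXiv:2207.08030.

\item Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. arXiv:1805.01626.

\item Lelarge, M. and Miolane, L. (2019). Fundamental limits of symmetric low-rank matrix estimation. {\it Probab. Theory Related Fields}, {\bf 173}, 859--929.

\item Lin, L., Zhu, L. and Gai, Y. (2011). Estimation and inference for high-dimensional non-sparse models. arXiv:1112.0712.

\item Lin, L., Zhu, L. and Gai, Y. (2014). Inference for biased models: a quasi-instrumental variable approach. arXiv:1407.4184.

\item Lu, J. (2026). Optimal linear functional estimation for proportionally high-dimensional linear models. arXiv:2610.06875.

\item Szeg\H{o}, G. (1975). {\it Orthogonal Polynomials}, 4th ed. American Mathematical Society.

\item Verzelen, N. and Gassiat, E. (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. {\it Bernoulli}, {\bf 24}, 3683--3710.

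\item Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. {\it Ann. Statist.}, {\bf 48}, 1981--2007.

\item Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. {\it J. R. Statist. Soc.} B, {\bf 76}, 217--242.

\end{description}

\end{document}
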